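# HELM: Holdout-Checked Multiscale Exploration with Constant-Optimal Regret in Time-Homogeneous MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prior-free Bayesian regret in time-homogeneous episodic MDPs with $S$ states, $A$ actions, horizon $H$ and $K$ episodes. Chakraborty et al. (2023) give the bound $\tilde O(\sqrt{H^4S^3A^2K})$ for Stein information directed exploration. The sharpest known bounds for this setting have logarithmic factors in the leading term and an additive term at least quadratic in $S$. We remove both losses. Our polynomial-time algorithm HELM has regret
$$O\big(H\sqrt{SAK}+HSA\log^{24}(2SAH)\big)$$
under every prior, and in expectation on every fixed MDP. This matches the lower bound up to a universal constant once $K\ge SA\,\mathrm{polylog}(SAH)$.

## 1 Introduction

An agent in an unknown MDP must give up some reward to learn the dynamics. Posterior sampling (Osband et al., 2013) and information-directed sampling (Hao & Lattimore, 2022) control this cost without assumptions on the prior. Chakraborty et al. (2023) direct exploration by a Stein discrepancy between the agent's model and the true dynamics. Their main theorem bounds the Bayesian regret of the resulting algorithm, STEERING, by $\tilde O(\sqrt{H^4S^3A^2K})$. The lower bound is of order $H\sqrt{SAK}$.

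Other algorithms come much closer. The table states their guarantees for time-homogeneous MDPs with rewards in $[0,1]$. A dagger marks results that also allow step-dependent dynamics.

| Work | Regret |
|---|---|
| Chakraborty et al. (2023) | $\tilde O(\sqrt{H^4S^3A^2K})$ |
| Goo & Hong (2026)† | $\tilde O(\sqrt{H^3SAK}+H^2S^2A)$ |
| Zhang et al. (2024)† | $\tilde O(\sqrt{H^3SAK})$ |
| Zamir et al. (2026)† | $O(\sqrt{H^3SAK}+H^3S^2A\log^2K)$ |
| Zhang et al. (2021) | $\tilde O(H\sqrt{SAK}+HS^2A)$ |
| Zhou et al. (2026) | $\tilde O(H\sqrt{SAK}+HS^8A^3)$, with no $\log H$ |
| **This work** | $O(H\sqrt{SAK}+HSA\log^{24}(2SAH))$ |

Two gaps remain in the earlier rows: (1) every leading term is off by logarithms or by a power of $H$, and (2) the bounds with the right power of $H$ need at least $S^3A$ episodes before that term dominates. We therefore ask:

*Can an efficient algorithm attain the optimal prior-free regret up to a constant, after a number of episodes nearly linear in $SA$?*

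The answer is yes. Like STEERING, our algorithm uses samples to measure the discrepancy between its model and the true dynamics. It measures this only along the functions that the planner produces, and on held-out data. The algorithm is new, and we make no claim about the regret of STEERING itself. Appendix A discusses related work and credits the techniques we use.

**Contributions:**

- We prove the bound in the last row of the table (Theorem 4.5). To our knowledge it is the first bound with leading term $O(H\sqrt{SAK})$ in this setting.
- We determine the optimal prior-free regret up to a universal constant for $K\ge SA\,\mathrm{polylog}(SAH)$ (Corollary 4.6).
- For step-dependent dynamics, we reduce the additive term of Zamir et al. (2026) by a factor $HS$, up to logarithms (Corollary 4.7).

## 2 Problem Formulation

An MDP $M$ has $N=SA$ state-action pairs $x=(s,a)$. Playing $x$ produces a reward and a next state $(R,Y)\in[0,1]\times\mathcal S$, drawn from an unknown law that does not depend on the step. Write $r(x)=\mathbb ER$, $P_xf=\mathbb Ef(Y)$ and $\sigma_x^2(f)=\operatorname{Var}f(Y)$. Each episode has $H$ steps and starts from an independent draw from a distribution $\rho$. We write $\rho f=\sum_s\rho(s)f(s)$. The letter $C$ denotes universal constants.

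**Value Function and Bayesian Regret.** Let $V_m$ be the optimal value function with $m$ steps *to go*. Define
$$\mathrm{Reg}_K(M)=K\rho V_H-\mathbb E[\text{total reward in $K$ episodes}],\qquad \mathfrak{BR}_K=\mathbb E_{M\sim\phi}\,\mathrm{Reg}_K(M),$$
where the prior $\phi$ is arbitrary.

**Clocked Policies.** A clocked policy runs through ticks $m=H-1,\dots,0$, starting from $s_H\sim\rho$. At tick $m$ it chooses $x_m=(s_{m+1},a)$ and moves to $s_m$. Here $a$ is a real action or a *skip*. A skip has reward zero, keeps the state, and uses no step of the episode. After tick $0$, unused steps are filled with arbitrary actions whose outcomes are discarded. Thus $\mathrm{val}:=\mathbb E\sum_mr(x_m)$ is at most the expected return, which is at most $\rho V_H$.

**Supersolutions.** A sequence $F=(F_0,\dots,F_H)$ of functions on $\mathcal S$ is *regular* if $F_0=0$ and $0\le F_{m+1}-F_m\le1$. For $x=(s,a)$ define its residual and its violation by
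$$\delta^F_m(x)=F_{m+1}(s)-r(x)-P_xF_m,\qquad \nu^F(x)=\max_{0\le m<H}\big(-\delta_m^F(x)\big)_+ .$$
A regular $F$ is a *supersolution* if $\nu^F=0$. Skips never have a violation. Under any clocked policy, telescoping gives
$$\mathbb E\sum_m\delta_m^F(x_m)=\rho F_H-\mathrm{val}.\tag{1}$$
In particular, a supersolution has $\epsilon_F:=\rho F_H-\rho V_H\ge0$. The *excess* of $F$ under the policy is
$$\mathcal E(F):=\mathbb E\sum_m\big[\delta_m^F(x_m)+2\nu^F(x_m)\big]\ \ge\ \mathbb E\sum_m|\delta_m^F(x_m)|.\tag{2}$$

### 2.1 Limitations of Existing Analyses

**(L1) Reuse of samples across steps.** With time-homogeneous dynamics, the estimate of $P_x$ is applied to value functions computed from that same estimate. Uniform concentration handles this dependence, at the price of an $S^2A$ term.

**(L2) Many value functions per pair.** Each pair must be evaluated on $H$ value functions, and a union bound over them puts a logarithm in the leading term. This difficulty is real. If only the return is bounded by one, the minimax regret is not $O(\sqrt{SAK})$, even for large $K$ (Chen, 2026). A constant-optimal bound must therefore use the bound on each reward. We use it through regularity.

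## 3 Proposed Approach and Algorithm

Let $\iota=\lceil c_0\log_2(2NHK)\rceil$, where $c_0\ge20$ is a sufficiently large universal constant. Let $L$ be the smallest of $1,2,4,\dots$ that is at least $H\iota^{-7}$.

HELM runs two *stages*. A stage receives a regular reference $W$, a number of rounds $T$, a bonus multiplier $\omega\ge1$ and a parameter $0<\theta\le\iota^{-8}$. It computes regular sequences $U$, estimating the reference $W$ and the advantage $D=U-W$ by different methods.

Each pair has a level $q\ge0$. Put $n_q=\iota2^q$. A pair at level $q\ge1$ holds three batches, called *reference*, *planning* and *holdout*. Each batch has $2n_q$ outcomes, arranged in $n_q$ couples.

### 3.1 Dyadic Decomposition

For $1\le b<H$, let $\ell(b)$ be the largest power of two dividing $b$, and let $b^-=b-\ell(b)$. Put
$$\mathcal D(m)=\{m,m^-,(m^-)^-,\dots,0\},\qquad \lfloor m\rfloor_\ell=\ell\lfloor m/\ell\rfloor.$$
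If $\mathcal D(m)$ contains an index $b$ with $\ell(b)=\ell$, then $b=\lfloor m\rfloor_\ell$ and $b^-=\lfloor m\rfloor_{2\ell}$.

For the reference, define functions of an outcome $(R,Y)$ by $g_0=R$ and $g_b=(W_b-W_{b^-})(Y)$. They take values in $[0,H]$. Let $\mu_{x,b}$ and $\sigma^2_{x,b}$ be their means and variances at $x$. The *depth* of an index is $j(b)=\lfloor\log_2(2H/\ell(b))\rfloor\ge1$, with $j(0)=1$.

For the advantage, put $\ell_b=\min\{\ell(b),L\}$ and
$$f_b=\begin{cases}D_b-D_{b^-}&\text{if }\ell(b)<L,\\ D_b&\text{otherwise.}\end{cases}$$
Let $\mathcal D_L(m)$ consist of the nonzero $b\in\mathcal D(m)$ with $b\ge\lfloor m\rfloor_L$. Then
$$r(x)+P_xU_m=\sum_{b\in\mathcal D(m)}\mu_{x,b}+\sum_{b\in\mathcal D_L(m)}P_xf_b.\tag{3}$$

### 3.2 Estimating the Reference

Put $v=H^2T/N$ and $\psi(u)=\sqrt u+(uv)^{1/4}$. From the reference couples $(o_i,o_i')$ of a pair at level $q$, compute
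$$\hat u_b=\sum_i\big(g_b(o_i)-g_b(o_i')\big)^2+H^2\iota,\qquad
\mathrm{Ref}_b(x)=\frac1{n_q}\sum_ig_b(o_i)+\frac{2\omega}{n_q}\big[j(b)\psi(\hat u_b)+H\iota\big].$$
For $\omega=1$ the main part of this bonus has no logarithm, so $\mathrm{Ref}_b(x)$ may underestimate $\mu_{x,b}$.

### 3.3 Holdout Discrepancy Test

For $n$ couples of next states $(y_i,y_i')$, define
$$\widehat E_\lambda(f)=\frac1n\sum_i\Big[f(y_i)+\lambda\big(f(y_i)-f(y_i')\big)^2\Big],$$
with value $0$ if $n=0$.

Split each planning batch into fixed disjoint *cells* $b=1,\dots,H-1$, where cell $b$ has $\lfloor2^q\ell_b/H\rfloor$ couples. The cells fit, because each of the at most $\iota$ values of $\ell_b$ uses at most $2^q$ couples. Each pair also has a margin $\beta(x)$. With $\kappa_q=H/(\theta2^q)$, set
$$\begin{aligned}
\mathrm{Plan}_b(x)&=\widehat E_{\theta/\ell_b}(f_b)+\beta(x)\kappa_q&&\text{on cell }b,\\
\mathrm{Hold}_b(x)&=\widehat E_{\theta/(3H)}(f_b)+9\iota\kappa_q&&\text{on the holdout batch.}
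\end{aligned}$$

A *planning call* sets $U_0=0$ and, for $m=0,\dots,H-1$, computes
$$\begin{aligned}
Q_m(x)&=\sum_{b\in\mathcal D(m)}\mathrm{Ref}_b(x)+\sum_{b\in\mathcal D_L(m)}\mathrm{Plan}_b(x),\\
U_{m+1}(s)&=\min\Big\{U_m(s)+1,\ \max\big\{U_m(s),\max_aQ_m(s,a)\big\}\Big\}.
\end{aligned}\tag{4}$$
At level $0$ we put $Q_m(x)=+\infty$. The resulting $U$ is regular. A pair at level $q\ge1$ *fails* if $\mathrm{Plan}_b(x)<\mathrm{Hold}_b(x)$ for some $b$.

### 3.4 HELM: Proposed Algorithm

**Algorithm 1: Stage$(W,T,\omega,\theta)$.** Start every pair at level $0$ with $\beta(x)=9\iota$. In each round $t=1,\dots,T$:

1. **Plan.** Make a planning call. If some pair fails, double the margin of the first failing pair in a fixed order and repeat this step. Otherwise accept the plan as $U^t$.
2. **Form the policy.** At tick $m$ in state $s$, play a maximizer of $Q_m(s,\cdot)$ if the maximum is at least $U^t_m(s)$, and skip otherwise. Once a pair at level $q$ has been played $2^q$ times in the episode, *cut* the episode by skipping all remaining ticks.
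3. **Interact.** Run this policy for two episodes, a *pilot* episode and a *data* episode.
4. **Promote.** Move a pair from level $q$ to $q+1$ if it has had at least $39n_q$ pilot plays at level $q$. Its new batches are the first $6n_{q+1}$ outcomes it produced in data episodes at level $q$. Reset its margin to $9\iota$. If there are too few outcomes (a *shortage*), act arbitrarily for the rest of the stage and return $W$.

After round $T$, return $W'=\frac1T\sum_tU^t$.

**Algorithm 2: HELM.**

1. Run a stage with $W_m\equiv m$, $T_1=\min\{\lfloor K/2\rfloor,N\iota^{36}\}$, $\omega=\iota$ and $\theta=\iota^{-19}$.
2. Run a fresh stage whose reference is the output of the first, with $T_2=\lfloor K/2\rfloor-T_1$, $\omega=1$ and $\theta=\min\{\iota^{-8},\iota^5\sqrt{N/K}\}$.

Empty stages are omitted, and a leftover episode is played arbitrarily. Each stage makes at most $K+N\iota^2$ planning calls (Appendix B), so the running time is polynomial.

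## 4 Regret Analysis

We first bound the regret of one stage in terms of the accuracy of its reference (Theorem 4.1). Lemmas 4.2–4.4 supply the ingredients. Applying the bound twice gives Theorem 4.5.

**Theorem 4.1 (Regret of a Stage).** *Let $W$ be a supersolution and $1\le T\le K/2$. The expected regret of the stage is at most*
$$\mathcal B=C\omega\big(H\sqrt{NT}+HN\iota^7\big)+\frac{CHN\iota^5}{\theta}+C\theta T\big(H\iota^{-5}+\iota^7\epsilon_W\big).$$
*If $\omega=\iota$, there is an event $\mathcal G'$ of probability at least $1-1/(HK)$ on which $W'$ is a supersolution, and $\mathbb E[\epsilon_{W'}\mathbf 1_{\mathcal G'}]\le\mathcal B/T$.*

The proof is in Appendix F. To state the lemmas, put
$$\Sigma_j(x)=\sum_{b:\,j(b)=j}\sigma_{x,b}^2,\qquad \bar\Sigma(x)=\sum_je^{-2j}\Sigma_j(x).$$

**Lemma 4.2 (Total Variance).** *Let $W$ be a supersolution and $U$ be regular. Under every clocked policy:*

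*(1) For each depth $j$,*
$$\mathbb E\sum_m\Sigma_j(x_m)\le14H^2,\qquad \mathbb E\sum_m\ \sum_{b\in\mathcal D(m):\,j(b)=j}\sigma^2_{x_m,b}\le28H^22^{-j}.$$

*(2) The advantage terms satisfy*
$$\mathbb E\sum_m\sum_{b\in\mathcal D_L(m)}\frac{\sigma^2_{x_m}(f_b)}{\ell_b}\le CH\iota^{-5}+C\iota^7\big(\mathcal E(U)+\mathcal E(W)\big).$$

The next two lemmas concern an *ideal stage*. For every $x$ and $q\ge1$, draw in advance an independent infinite sequence of outcomes. Plays of $x$ at level $q-1$ in data episodes read successive entries of this sequence. Pilot episodes use independent random seeds. The ideal stage takes its level-$q$ batches from the first $6n_q$ entries, whether or not they have been read. It agrees with the real stage until a shortage occurs.

**Lemma 4.3 (Holdout Test).** *With probability at least $1-2e^{-\iota}$, there are numbers $Z_{x,q}\ge1$, for $1\le q\le\iota$, with $\sum_{x,q}Z_{x,q}\le5N\iota^3$ and the following property. In every accepted plan, for each $x$ at level $q\ge1$ and each $b$,*
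$$0\le\mathrm{Plan}_b(x)-P_xf_b\le\frac{3\theta\sigma_x^2(f_b)}{\ell_b}+(36\iota+18Z_{x,q})\kappa_q.$$

**Lemma 4.4 (Reference Error).** *There are variables $\zeta_{x,q}\ge0$, each determined by the reference batch of $(x,q)$, with*
$$\sum_q\mathbb E\zeta_{x,q}\le C\bar\Sigma(x)/\sqrt v.$$
*With probability at least $1-3NH\iota e^{-\iota}$, for all $x$, $m$ and $1\le q\le\iota$,*
$$-\zeta_{x,q}\le\sum_{b\in\mathcal D(m)}\big(\mathrm{Ref}_b(x)-\mu_{x,b}\big)\le\zeta_{x,q}+\frac{C\omega}{n_q}\sum_{b\in\mathcal D(m)}j(b)\big[\psi(n_q\sigma^2_{x,b})+\psi(H^2\iota^2)\big].$$
*If $\omega=\iota$, these $\zeta_{x,q}$ all vanish on the same event.*

The lemmas are proved in Appendices C–E. We now state the main result.

**Theorem 4.5.** *Let $\Lambda=\log_2(2SAH)$. For all $S,A,H,K$ and every time-homogeneous MDP $M$, HELM satisfies*
$$\mathrm{Reg}_K(M)\le C\big(H\sqrt{SAK}+HSA\,\Lambda^{24}\big).$$
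*The same bound therefore holds for $\mathfrak{BR}_K$ under every prior.*

**Remark 1 (Proof Sketch).** The cells address (L1). For fixed levels and margins, $f_b$ is computed before cell $b$ is read. A counting argument then controls the *sum* of the errors over all pairs. Optimism needs control at *each* pair, and the holdout test provides it. These steps lose logarithms, but only on the advantage, whose variance is small in the second stage. For (L2), reference terms of depth $j$ have total variance $O(H^22^{-j})$, so their bonuses form a convergent series.

**Remark 2 (Small or Unknown $K$).** Since regret is at most $HK$, Theorem 4.5 gives $O(H\sqrt{SAK}\,\Lambda^{12})$ for every $K$. Up to logarithms, this improves on Chakraborty et al. (2023) by a factor $HS\sqrt A$. If $K$ is unknown, restart on blocks of doubling length. Only $O(\Lambda)$ blocks are shorter than $N\Lambda^{48}$, so the theorem holds with $\Lambda^{25}$.

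**Corollary 4.6 (Optimal Rate).** *Let $S\ge3$, $A\ge2$, $H\ge2$ and $K\ge SA\Lambda^{48}$. The optimal Bayesian regret under the worst prior and the minimax expected regret are both $\Theta(H\sqrt{SAK})$.*

**Corollary 4.7 (Step-Dependent Dynamics).** *If rewards and transitions may depend on the step, regret $O(\sqrt{H^3SAK}+H^2SA\Lambda^{24})$ is achievable.*

Theorem 4.5 and both corollaries are proved in Appendix G.

## 5 Conclusions

We determined the prior-free regret of time-homogeneous tabular reinforcement learning up to a universal constant, after a nearly linear burn-in. The result is theoretical: the constants and logarithmic powers are large, and we report no experiments. Whether the rate $H\sqrt{SAK}$ is attainable up to a constant in the window $SA\le K\le SA\Lambda^{48}$ remains open.

# Appendix

## A Detailed Context of Related Works

**Bayesian Regret.** Moradipari et al. (2023) sharpened the information-theoretic analysis of posterior sampling under assumptions on the prior. Goo & Hong (2026) obtained the minimax leading term, up to logarithms, for arbitrary priors and step-dependent dynamics. For time-homogeneous dynamics their rate exceeds the optimum by $\sqrt H$.

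**Logarithmic Factors.** Bonuses that tolerate underestimation originate with MOSS (Audibert & Bubeck, 2009). The closest work to ours is Zamir et al. (2026). They make such bonuses variance-aware and weight underestimation by occupancy. We use both ideas for the reference.

**Burn-In.** Zhang et al. (2024) removed the burn-in, up to logarithms, for step-dependent dynamics. They take a union bound over the possible schedules of sample sizes, and our count of profiles follows theirs. Their setting supplies independent samples at each step, which we have to create with cells. Zhang et al. (2021) and Zhou et al. (2026) assume only a bounded return, a more general setting that our theorem does not cover.

**Other Techniques.** Reference-advantage decompositions appear in Sidford et al. (2018) and Zhang et al. (2020). A dyadic decomposition of value iterates is used for sample complexity in arXiv:2612.20059. Reusing a holdout that rarely rejects is due to Dwork et al. (2015). Lemma 4.2 combines the total variance argument of Azar et al. (2017) with the classical Rademacher–Menshov chaining device.

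## B Preliminaries

**Moment bounds.** We use two standard inequalities:
$$\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2\operatorname{Var}X}\quad\text{if }|\lambda(X-\mathbb EX)|\le1,\tag{5}$$
$$\mathbb Ee^{\lambda X}\le\exp\big((e^\lambda-1)\mathbb EX\big)\quad\text{if }X\in[0,1],\ \lambda\in\mathbb R.\tag{6}$$

Let $f$ be fixed, with $\|f\|_\infty\le B$, $\lambda B\le1/4$ and $\sigma^2=\sigma_x^2(f)$. For $n\ge1$ independent couples define the *deviation*
$$Z=\frac{n\lambda}3\Big(\big|\widehat E_\lambda(f)-P_xf-2\lambda\sigma^2\big|-\lambda\sigma^2\Big).$$
Each summand of $\widehat E_\lambda(f)$ lies in $[-B,2B]$. It has mean $P_xf+2\lambda\sigma^2$ and variance at most $2\sigma^2+16\lambda^2B^2\sigma^2\le3\sigma^2$. Applying (5) with $\pm\lambda/3$ gives the first statement below, and the second follows from the definition of $Z$:
$$\mathbb Ee^Z\le2,\qquad \lambda\sigma^2-\frac{3Z}{n\lambda}\le\widehat E_\lambda(f)-P_xf\le3\lambda\sigma^2+\frac{3Z}{n\lambda}.\tag{7}$$
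The condition $\lambda B\le1/4$ holds in all our uses. Indeed, $\|f_b\|_\infty\le\ell_b$ when $\ell_b<L$, always $\|f_b\|_\infty\le H$, and $\theta H/L\le\theta\iota^7\le1/\iota$.

**Counting.** A pair has at most $39n_q+2^q\le40n_q$ pilot plays at level $q$. Let $\tau_x$ be its total number of pilot plays. If it reaches level $q\ge1$, then $\tau_x\ge39n_{q-1}$, so
$$40n_q\le3\tau_x.\tag{8}$$
Hence $2^q\le HK$ and $q\le\iota/20$. Each $(x,q)$ causes at most $40\iota$ pilot cuts, so there are at most $40N\iota^2$ pilot cuts in all.

The planning statistic is at least $-H$ and the holdout statistic is at most $2H$. A failure therefore forces $\beta(x)<9\iota+3\theta2^q\le9\iota+HK$. So a margin doubles at most $\iota/10$ times per level. There are at most $N\iota^2$ promotions and doublings in total, and at most $K+N\iota^2$ planning calls.

**Shortages.** In the real stage, fix $(x,q)$. Let $X_t,X_t'\in[0,2^q]$ count the plays of $x$ at level $q$ in the pilot and data episodes of round $t$. Given the past they are i.i.d. Since $e^{1/3}-1\le1-e^{-1}$, inequality (6) shows that
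$$\exp\Big(2^{-q}\sum_{t'\le t}(X_{t'}/3-X'_{t'})\Big)$$
is a supermartingale. By Ville's inequality, with probability at least $1-e^{-\iota}$ we have $\sum X'\ge\frac13\sum X-n_q$ at all times. At promotion the right side is at least $12n_q=6n_{q+1}$. Thus a shortage has probability at most $N\iota e^{-\iota}$.

## C Proof of Lemma 4.2

Let $G_0,\dots,G_H$ be functions with $|G_m|\le B$, and define the drift $d_m=G_{m+1}(s_{m+1})-P_{x_m}G_m$. Then
$$\begin{aligned}
\mathbb E\sum_m\sigma^2_{x_m}(G_m)
&=\mathbb E\sum_m\big[G_m(s_m)^2-G_{m+1}(s_{m+1})^2\big]+\mathbb E\sum_m\big[G_{m+1}(s_{m+1})^2-(P_{x_m}G_m)^2\big]\\
&\le\|G_0\|_\infty^2+2B\,\mathbb E\sum_m|d_m|.
\end{aligned}\tag{9}$$

**Proof of statement (1).** Let $b(m)\in\{0,\dots,H\}$ be nondecreasing in $m$, with $b(m)<H$ for $m<H$. Since $W$ is a supersolution, $P_{(s,a)}W_b\le W_{b+1}(s)\le W_b(s)+1$. So $G_m=W_{b(m)}$ has $d_m\ge-1$. Telescoping gives $\mathbb E\sum d_m\le H$, and hence $\mathbb E\sum|d_m|\le3H$.

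Suppose the difference of two such sequences takes values in $[0,\ell]$, with $\ell\le H$. By (9), its total variance is at most $\ell^2+12\ell H\le13\ell H$.

For the first bound, apply this to the constant maps $b$ and $b^-$, and sum over the at most $H/\ell$ indices with $\ell(b)=\ell$. For the second, apply it to $\lfloor m\rfloor_\ell$ and $\lfloor m\rfloor_{2\ell}$, noting that depth $j$ corresponds to a single $\ell\le2H2^{-j}$. The reward index $b=0$ adds at most $H$, and only at depth $1$.

**Proof of statement (2).** Let $F\in\{U,W\}$, and extend it by $F_m\equiv m$ for $m<0$. Residuals at negative indices then equal $1-r(x)\ge0$. For $i\ge0$,
$$\mathbb E\sum_m\delta^F_{m-i}(x_m)=\rho F_{H-i}+i-\mathrm{val}\le\rho F_H+i-\mathrm{val},$$
so $\mathbb E\sum_m|\delta^F_{m-i}(x_m)|\le\mathcal E(F)+i$.

For $0\le i<i'\le\ell$, the sequence $F_{m-i}-F_{m-i'}$ lies in $[0,i'-i]$ and has drift $\delta^F_{m-i}-\delta^F_{m-i'}$. By (9),
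$$\mathbb E\sum_m\sigma^2_{x_m}(F_{m-i}-F_{m-i'})\le5(i'-i)\big(\ell+\mathcal E(F)\big).\tag{10}$$

Now let $\ell\le L$ be a power of two. For $i<\ell$, we can write $F_m-F_{m-i}$ as the sum of $F_{m-b^-}-F_{m-b}$ over the at most $\iota$ nonzero $b\in\mathcal D(i)$. By Cauchy–Schwarz,
$$\max_{0\le i<\ell}\sigma_x^2(F_m-F_{m-i})\le\iota\sum_{1\le b<\ell}\sigma_x^2(F_{m-b^-}-F_{m-b}).$$
Since $\sum_{1\le b<\ell}\ell(b)\le\iota\ell$, inequality (10) gives
$$\mathsf M_\ell(F):=\mathbb E\sum_m\max_{0\le i<\ell}\sigma^2_{x_m}(F_m-F_{m-i})\le5\iota^2\ell\big(\ell+\mathcal E(F)\big).$$
Also $\mathsf M_1(F)=0$. Write $\mathsf M_\ell=\mathsf M_\ell(U)+\mathsf M_\ell(W)$ and $\mathcal E=\mathcal E(U)+\mathcal E(W)$.

If $b\in\mathcal D_L(m)$ and $\ell_b=\ell<L$, then $f_b$ is a signed sum of four terms $F_m-F_{m-i}$ with $i<2\ell$. This scale contributes at most $8\mathsf M_{2\ell}/\ell$.

If $\ell_b=L$, then $f_b=D_m-(U_m-U_b)+(W_m-W_b)$ with $m-b<L$. The sequence $D$ has $D_0=0$ and drift $\delta^U_m-\delta^W_m$. By (2) and (9), its total variance is at most $2H\mathcal E$. This scale contributes at most $3(2H\mathcal E+\mathsf M_L)/L$.

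The total is at most
$$C\iota^2L\,\mathbf 1\{L\ge2\}+C(\iota^3+H/L)\,\mathcal E.$$
Finally, $H/L\le\iota^7$, and $L<2H\iota^{-7}$ whenever $L\ge2$. ∎

## D Proof of Lemma 4.3

The counts below use $2NHK\le2^{\iota/20}$ and $\iota\le e^{0.15\iota}$.

**Step 1: the holdout stays valid.** Fix $(x,q)$ and condition on all randomness except its holdout batch. This batch affects the ideal stage only through the set of calls at which the margin of $x$ is doubled at level $q$. That set has at most $\iota/10$ elements, so it has at most $(K+N\iota^2+1)^{\iota/10}\le e^{\iota^2/10}$ possible values.

For each possible set, simulate the stage while declaring $(x,q)$ to fail exactly at those calls. The simulation does not read this holdout batch, and the actual run is one of the simulations. Each simulation produces at most $(K+N\iota^2)H$ functions $f_b$. By (7), each has holdout deviation above $\iota^2$ with probability at most $2e^{-\iota^2}$.

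Take a union bound over functions, simulations and $(x,q)$. With probability at least $1-e^{-\iota}$, all holdout deviations in the actual run are at most $\iota^2$. Then (7) gives
$$P_xf_b\le\mathrm{Hold}_b(x)\le P_xf_b+\frac\theta H\sigma_x^2(f_b)+18\iota\kappa_q.\tag{11}$$

**Step 2: the planning deviations are small in total.** A *configuration* lists all levels and margins. Given the reference and planning batches, it determines $U$ through (4). A *profile* is an ordered list of at most $N\iota^2$ promotions and doublings, and it determines a sequence of configurations. There are at most $(2N+1)^{N\iota^2}\le e^{N\iota^3}$ profiles.

Given a profile, a *selection* assigns to each $(x,q)$ with $1\le q\le\iota$ either nothing, or a nonempty cell $b$ together with a configuration of the profile in which $x$ has level $q$. There are at most $e^{N\iota^2}$ selections. Each selected item has a deviation $Z$, computed from that cell and that configuration's $f_b$.

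Fix a profile and a selection, and condition on the reference batches. Reveal all planning cells in increasing order of $b$. In every fixed configuration, $f_b$ depends only on $U_0,\dots,U_b$, hence only on cells of index less than $b$. Selected cells with the same index belong to different $(x,q)$ and are independent. Iterating (7) gives
$$\mathbb E\exp\Big(\sum_{\text{selected}}Z\Big)\le2^{N\iota}.$$
By Markov's inequality and a union bound, with probability at least $1-e^{-\iota}$ this sum is at most $4N\iota^3$ for every profile and selection.

Let $Z_{x,q}$ be the maximum of $1$ and all planning deviations of $(x,q)$ in the actual run. Selecting the maximizers shows that $\sum Z_{x,q}\le5N\iota^3$.

**Step 3: the margins.** Put $\lambda=\theta/\ell_b$. A nonempty cell with $n$ couples has $n\lambda\ge1/(2\kappa_q)$. So (7) yields
$$\lambda\sigma_x^2(f_b)+(\beta(x)-6Z_{x,q})\kappa_q\le\mathrm{Plan}_b(x)-P_xf_b\le3\lambda\sigma_x^2(f_b)+(\beta(x)+6Z_{x,q})\kappa_q.\tag{12}$$
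For an empty cell, $\kappa_q>1/\lambda$ and $\|f_b\|_\infty\le1/(4\lambda)$. Thus $|P_xf_b|+\lambda\sigma_x^2(f_b)\le\kappa_q$, and (12) holds in this case too.

Since $\lambda\ge\theta/H$, inequalities (11) and (12) show that a failure forces $\beta(x)<18\iota+6Z_{x,q}$. Hence $\beta(x)\le36\iota+12Z_{x,q}$ at all times, which gives the upper bound. In an accepted plan, $\mathrm{Plan}_b(x)\ge\mathrm{Hold}_b(x)\ge P_xf_b$, which gives the lower bound. ∎

## E Proof of Lemma 4.4

Fix $(x,q,b)$. Write $n=n_q$, $\sigma=\sigma_{x,b}$, $j=j(b)$ and $\xi=\frac1n\sum_ig_b(o_i)-\mu_{x,b}$. By (5),
$$\mathbb E\exp\Big(\frac{n|\xi|}{\max\{H,\sigma\sqrt n\}}\Big)\le2e.\tag{13}$$
Put $\zeta_{x,q,b}=\big(|\xi|-2\omega j\psi(n\sigma^2)/n\big)_+$ if $n\sigma^2\ge H^2$, and $\zeta_{x,q,b}=0$ otherwise. Let $\zeta_{x,q}=\sum_{0\le b<H}\zeta_{x,q,b}$.

**Expectation.** With $z=n\sigma^2/v$, we have $\psi(n\sigma^2)/n=(\sigma/\sqrt n)(1+z^{-1/4})$. Using $u_+\le e^u$ and (13),
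$$\mathbb E\zeta_{x,q,b}\le\frac{2e\sigma}{\sqrt n}\,e^{-2j}\exp(-2z^{-1/4})\le\frac{Ce^{-2j}\sigma^2}{\sqrt v}\min\{z^{1/2},z^{-1/2}\}.$$
The quantity $z$ doubles with $q$, so the minima have a bounded sum. Summing over $b$ proves the first claim.

**Two-sided bound.** The terms $(g_b(o_i)-g_b(o_i'))^2$ lie in $[0,H^2]$ and have mean $2\sigma^2$. By (6) with $\lambda=\pm1$ and by (13), with probability at least $1-3e^{-\iota}$,
$$n\sigma^2\le\hat u_b\le4n\sigma^2+2H^2\iota,\qquad n|\xi|\le2\iota\max\{H,\sigma\sqrt n\}.\tag{14}$$
Take a union bound over the at most $NH\iota$ triples.

Let $B_b$ be the bonus in $\mathrm{Ref}_b(x)$. Under (14), $|\xi|\le\zeta_{x,q,b}+B_b$ in both cases of the definition. Therefore
$$-\zeta_{x,q,b}\le\mathrm{Ref}_b(x)-\mu_{x,b}\le\zeta_{x,q,b}+2B_b.$$
Since $\psi$ is increasing and subadditive, $B_b\le C\omega j[\psi(n\sigma^2)+\psi(H^2\iota^2)]/n$. Sum over $b\in\mathcal D(m)$. If $\omega=\iota$, the last inequality of (14) gives $\zeta_{x,q,b}=0$. ∎

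## F Proof of Theorem 4.1

Work in the ideal stage, and let $\mathcal G$ be the intersection of the events in Lemmas 4.3 and 4.4. Then
$$\Pr(\mathcal G^c)+\Pr(\text{shortage})\le6NH\iota e^{-\iota}\le1/(H^2K).\tag{15}$$
Given all batches and earlier pilot episodes, $U^t$ is fixed and the next pilot episode follows a clocked policy in the true MDP. Lemma 4.2 thus applies conditionally. Let $\mathrm{val}_t$ and $\mathcal E_t$ refer to this policy, and put
$$\Gamma=\mathbb E\sum_t\mathcal E_t(U^t),\qquad \Delta=\mathbb E\sum_t(\rho V_H-\mathrm{val}_t),\qquad \mathsf R=H\sqrt{NT}=N\sqrt v=\frac{H^2T}{\sqrt v}.$$

**Step 1: approximate optimism.** Set $\zeta_{x,0}=0$. On $\mathcal G$, identity (3) and Lemmas 4.3–4.4 give $Q_m(x)\ge r(x)+P_xU_m-\zeta_{x,q}$ in every accepted plan. We claim that
$$\nu^{U}(x)\le\zeta_{x,q}.\tag{16}$$
Let $x=(s,a)$ and use induction on $m$. If $U_{m+1}(s)\ge Q_m(x)$, then $\delta^U_m(x)\ge-\zeta_{x,q}$. Otherwise $U_{m+1}(s)=U_m(s)+1$. For $m=0$ this gives $\delta_0^U(x)=1-r(x)\ge0$. For $m\ge1$ it gives $\delta^U_m(x)\ge\delta^U_{m-1}(x)$, because $U_m\le U_{m-1}+1$. This proves (16).

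Let $d^*(x)$ be the expected number of visits to $x$ under a fixed optimal policy. By (1) and (16), on $\mathcal G$,
$$\rho V_H-\rho U_H^t\le\sum_xd^*(x)\sum_q\zeta_{x,q}.$$
By Lemmas 4.4 and 4.2(1), the right side has expectation at most $CH^2/\sqrt v$. Off $\mathcal G$, the left side is at most $H$. Since $\rho U_H^t-\mathrm{val}_t\le\mathcal E_t(U^t)$, we obtain
$$\Delta\le\Gamma+C\mathsf R.\tag{17}$$

**Step 2: decomposing the excess.** A skip chosen before a cut has residual zero. The skips after a cut contribute at most $H$ in total. A play at level $0$ contributes at most $H$ and causes a cut. These cases cost at most $80HN\iota^2$ over the stage.

At every other tick, $\delta^U_m(x)\le Q_m(x)-r(x)-P_xU_m$. Write $\sum'$ for the sum over these pilot plays, with $x$, $q$, $m$ and $f_b$ referring to the play. On $\mathcal G$, the margin terms of Lemma 4.3 total at most
$$\sum_{x,q}40n_q\cdot\iota\cdot(36\iota+18Z_{x,q})\kappa_q\le CHN\iota^5/\theta.$$
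Off $\mathcal G$, the sum of $\delta+2\nu$ over all pilot ticks is at most $3H^2K$. Combining these bounds with (15), (16) and Lemma 4.4,
$$\Gamma\le\frac{CHN\iota^5}{\theta}+3I_1+C\omega(I_2+I_3)+3\theta I_4,\tag{18}$$
where
$$I_1=\mathbb E{\sum}'\zeta_{x,q},\qquad I_2=\mathbb E{\sum}'\sum_{b\in\mathcal D(m)}\frac{j(b)\psi(n_q\sigma^2_{x,b})}{n_q},$$
$$I_3=\mathbb E{\sum}'\frac{\iota^2\psi(H^2\iota^2)}{n_q},\qquad I_4=\mathbb E{\sum}'\sum_{b\in\mathcal D_L(m)}\frac{\sigma_x^2(f_b)}{\ell_b}.$$

**Upper bound on $I_1$.** The event that $x$ reaches level $q$ is independent of its level-$q$ batches, which are not used before then. By (8) and Lemmas 4.4 and 4.2(1),
$$I_1\le\sum_{x,q}40n_q\Pr(x\text{ reaches }q)\,\mathbb E\zeta_{x,q}\le\frac C{\sqrt v}\sum_x\mathbb E[\tau_x]\,\bar\Sigma(x)\le C\mathsf R.$$

**Upper bound on $I_2$.** Fix a depth $j$, and leave out the factor $j(b)=j$ for now. Put $\gamma=2^{-j/8}$ and $z=n_q\sigma^2_{x,b}/v$. The AM–GM inequality with weights $1/8$ and $7/8$ gives
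$$\psi(n_q\sigma^2_{x,b})=\sqrt v\,(z^{1/2}+z^{1/4})\le\sqrt v\,\big[2\gamma^{-7}z+\gamma(z^{3/7}+z^{1/7})\big].$$
By the second bound of Lemma 4.2(1), the linear term contributes at most $56\gamma^{-7}2^{-j}\mathsf R=56\gamma\mathsf R$.

For the other terms, use $z\le z_{x,q}:=n_q\Sigma_j(x)/v$. Each play involves at most two indices of depth $j$, and each level has at most $40n_q$ plays. These terms therefore total at most
$$80\gamma\sqrt v\sum_x\ \sum_{q\ge1\text{ reached}}\big(z_{x,q}^{3/7}+z_{x,q}^{1/7}\big)\le C\gamma\sqrt v\sum_x\Big(1+\frac{\tau_x\Sigma_j(x)}v\Big).$$
Here we summed geometric series and applied (8) at the last level reached. By the first bound of Lemma 4.2(1), the expectation is at most $C\gamma\mathsf R$. Hence
$$I_2\le C\mathsf R\sum_{j\ge1}j2^{-j/8}\le C\mathsf R.$$

**Upper bound on $I_3$.** Since $\sum'1/n_q\le40N\iota$,
$$I_3\le40\iota^3\big(HN\iota+\sqrt{HN\iota\,\mathsf R}\big)\le C(\mathsf R+HN\iota^7).$$

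**Upper bound on $I_4$.** By (1), $\mathbb E\sum_t\mathcal E_t(W)=T\epsilon_W+\Delta$. Lemma 4.2(2) and (17) give
$$I_4\le CTH\iota^{-5}+C\iota^7(\Gamma+\mathsf R+T\epsilon_W).$$

**Step 3: conclusion.** Substitute the four bounds into (18). The coefficient of $\Gamma$ on the right is $C\theta\iota^7\le C/c_0$. No constant so far depends on $c_0$, so we may choose $c_0$ to make this coefficient at most $1/2$. Rearranging and using (17) bounds both $\Gamma$ and $\Delta$ by an expression of the form $\mathcal B$.

Both episodes of a round use the same policy, whose expected return is at least $\mathrm{val}_t$. By (15), the real stage has expected regret at most $2\Delta+1$. This proves the first claim.

Now let $\omega=\iota$, and let $\mathcal G'$ be the event that $\mathcal G$ holds and no shortage occurs. On $\mathcal G'$, each $U^t$ is a supersolution by (16) and Lemma 4.4, and so is their average. Moreover $\epsilon_{W'}\le\frac1T\sum_t\mathcal E_t(U^t)$ on this event. Excesses are always nonnegative, so $\mathbb E[\epsilon_{W'}\mathbf 1_{\mathcal G'}]\le\Gamma/T$. ∎

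## G Proofs of Theorem 4.5 and Its Corollaries

**Proof of Theorem 4.5.** The sequence $W_m\equiv m$ is a supersolution with $\epsilon_W\le H$. With $T_1\le N\iota^{36}$, $\omega=\iota$ and $\theta=\iota^{-19}$, Theorem 4.1 gives $\mathcal B\le CHN\iota^{24}$ for the first stage.

If the second stage is nonempty, then $T_1=N\iota^{36}$, so $\mathbb E[\epsilon_{W'}\mathbf 1_{\mathcal G'}]\le CH\iota^{-12}$. The complement of $\mathcal G'$ adds at most $1$ to the expected regret. On $\mathcal G'$, apply Theorem 4.1 conditionally on the first stage and take expectations. The second stage costs at most
$$C\big(H\sqrt{NK}+HN\iota^7\big)+\frac{CHN\iota^5}\theta+C\theta KH\iota^{-5}\le C\big(H\sqrt{NK}+HN\iota^{13}\big),$$
by the choice of $\theta$. A leftover episode costs at most $H$.

Finally, $\iota\le C\Lambda+C(\log(K/N))_+$, so $\iota^{24}\le C\Lambda^{24}+C\sqrt{K/N}$. This gives the stated bound. ∎

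**Proof of Corollary 4.6.** Theorem 4.5 gives the upper bound. The lower bound is the standard argument of Auer et al. (2002), which we include for completeness.

Take two absorbing states, paying $1$ and $0$ per step. Let $\rho$ be uniform on the other $S'=S-2$ states, which pay $0$. From each of these, every action moves to an absorbing state. The paying state has probability $1/2$, except under one good action, where it has probability $1/2+\varepsilon$. Set $\varepsilon=\frac14\min\{1,\sqrt{S'A/(2K)}\}$. The prior chooses the good actions independently and uniformly.

Fix a starting state $s$ and the good actions elsewhere. Let $\mathbb P_a$ be the law of the interaction when $a$ is good at $s$, and $\mathbb P_0$ the law when no action is. Let $T_a$ count the plays of $(s,a)$. Then
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le4\varepsilon^2\,\mathbb E_0T_a,\qquad \sum_a\mathbb E_0T_a=K/S'.$$
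Let $p_{k,a}$ be the conditional probability, given the past, of choosing $a$ if episode $k$ starts at $s$. The Pinsker and Jensen inequalities give
$$\frac1A\sum_a\mathbb E_ap_{k,a}\le\frac1A+\varepsilon\sqrt{\frac{2K}{S'A}}\le\frac34.$$
Every algorithm, even one that knows the prior, therefore has
$$\mathfrak{BR}_K\ge K(H-1)\varepsilon/4=\Omega\big(H\min\{K,\sqrt{SAK}\}\big).$$
The minimax expected regret is at least this large. ∎

**Proof of Corollary 4.7.** Append the step index to the state, and let transitions from the last step be arbitrary. This gives a time-homogeneous MDP with $SH$ states and the same regret. Apply Theorem 4.5, using $\log_2(2SAH^2)\le2\Lambda$. ∎
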